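# A Subquadratic Algorithm for the Lossless Battery Charging Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lossless battery charging problem asks for a most profitable schedule over $T$ periods for a battery that has constant power and storage limits, has no self-discharge, and cannot charge and discharge at once. Bakhshi and Ostrowski proved that it is polynomially solvable, and known dynamic programming techniques give $O(T^3)$ arithmetic operations. We solve it exactly, for arbitrary prices, in $O(T^{3/2}\log^3T)$ operations. If the ratio of the two power limits is a fixed rational number, the bound becomes $O(T\log T)$. We also prove that an exponent below $3/2$, even for negative prices only, would yield a truly subcubic algorithm for the minimum-weight triangle problem.

**Keywords:** Battery Energy Storage, Energy Arbitrage, Proximity, Monge Matrices, Fine-Grained Complexity.

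## 1 Introduction

A battery earns money in an electricity market by moving energy from cheap periods to expensive ones. When prices are negative, a linear model of this activity can profit from charging and discharging in the same period, which a single device cannot do. Excluding this behavior makes the problem nonconvex. We ask how much computation the nonconvexity costs.

The *lossless battery charging problem* over $\mathcal T=\{1,\dots,T\}$ is the mixed integer program

$$
\begin{aligned}
\max\ &\sum_{t\in\mathcal T}(P^d_td_t-P^c_tc_t)\\
\text{s.t. }\ &s_t=s_{t-1}+c_t-d_t,\qquad \underline S\le s_t\le\overline S &&\forall t\in\mathcal T,\\
&0\le c_t\le Cu_t,\quad 0\le d_t\le D(1-u_t),\quad u_t\in\{0,1\} &&\forall t\in\mathcal T,\\
&s_0=S_{\rm init},\qquad s_T=S_{\rm final}.
\end{aligned}\tag{1}
$$

Table 1 lists the notation. The prices are arbitrary real numbers. "Lossless" means that stored energy does not decay. Constant conversion losses can be absorbed into the prices and power limits.

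**Table 1.** Notation for formulation (1).

| Parameters | | Variables | |
|---|---|---|---|
| $\underline S,\overline S$ | storage limits | $s_t$ | level at time $t$ |
| $S_{\rm init},S_{\rm final}$ | first and last level | $c_t$ | energy charged |
| $C,D$ | charging and discharging limits | $d_t$ | energy discharged |
| $P^c_t,P^d_t$ | prices | $u_t$ | operating mode |

Bakhshi and Ostrowski [1] proved that (1) is solvable in polynomial time. Their method solves $O(T^2)$ shortest path problems on graphs with $O(T^4)$ nodes. Bansal and Günlük [2, 3] gave polynomial algorithms for related warehouse problems with complementarity constraints.

Formulation (1) is also a lot-sizing problem with stock limits and two positive production breakpoints. The algorithm of Papadopoulos [4] therefore solves it in $O(T^4\alpha(T))$ operations, where $\alpha$ is the inverse Ackermann function. Moreover, extreme schedules visit only $O(T^2)$ levels [5, Remark 2]. A dynamic program that spends linear time per period on these levels, like that of Mehiri, Absi and Suzanne [6], takes $O(T^3)$ operations. This is the best general bound we can extract from the literature. The convex case is much easier, being a nested resource allocation problem [7, 8].

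To state our bound, write $C/D=p/q$ in lowest terms and put $N=\min\{T,p+q\}$. Put $N=T$ if the ratio is irrational. We solve (1) deterministically in

$$O\big(T\log T+T\sqrt N\log^3N\big)\subseteq O\big(T^{3/2}\log^3T\big)\tag{2}$$

operations (Theorem 2). Arithmetic, comparisons and rounding each count as one operation. We also reduce the minimum-weight triangle problem on $K$ vertices to (1) with $T=O(K^2)$ (Theorem 3). Thus the exponent $3/2$ corresponds to cubic time for that problem.

Several of our ingredients are known. Lemma 2 refines the principle that at most one period between two visits to the storage limits operates at partial power. This principle is due to Florian and Klein [9] in lot sizing and to [1] for batteries. Theorem 1 is in the spirit of the proximity results of Hochbaum and Shanthikumar [10], although our costs are not convex. We also use standard range-search structures, a division of time into blocks, and Monge matrix searching [11], which was applied to lot sizing in [12, 4].

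Section 2 develops the optimality conditions and the algorithm. Section 3 gives the reduction, which needs only prices that are realistic in the sense of [1]. Section 4 concludes.

## 2 Optimality Conditions and Algorithms

Put $L=C+D$, and call $x_t=c_t-d_t\in[-D,C]$ the *action* of period $t$. Formulation (1) minimizes $\sum_tf_t(x_t)$, where $f_t(x)=P_t^dx$ for $x\le0$ and $f_t(x)=P_t^cx$ for $x\ge0$. We call period $t$ *convex* if $P^d_t\le P^c_t$, and *concave* otherwise. The *relaxation* replaces $f_t$ in each concave period by its chord over $[-D,C]$.

Feasibility is checked on the schedule with constant action, so we assume that the instance is feasible and that $T\ge2$. If $C$ or $D$ is zero, the relaxation is exact. Otherwise, reflecting $s\mapsto-s$ if necessary, we assume $0<D\le C$.

The first lemma is standard.

**Lemma 1.** *An optimal solution $s^*$ of the relaxation can be found in $O(T\log T)$ operations.*

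*Proof.* The least cost of reaching a level at time $t$ is a convex piecewise linear function of that level. Store its segments in a balanced tree ordered by slope. Each period shifts the left endpoint by $-D$ and inserts at most two segments, and the storage limits then trim both ends. At time $T$, trim to the point $S_{\rm final}$. An optimal action $x^*_t$ is $-D$ plus the length of the segments of period $t$ that was trimmed from the left. Every segment is inserted and deleted at most once. □

**Theorem 1.** *Formulation (1) has an optimal solution with $|s_t-s^*_t|<2L$ for all $t$.*

*Proof.* Choose an optimal $s$ minimizing $\sum_t|s_t-s_t^*|$, and put $\delta=s-s^*$. Suppose $\delta_m\ge2L$; the other sign is symmetric. Let $i<m<j$ be the times nearest to $m$ with $\delta_i<L$ and $\delta_j<L$. Define

$$A^+=\{t\in(i,m]:x_t>x_t^*\},\qquad A^-=\{t\in(m,j]:x_t<x_t^*\}.$$

The sum of $|x_t-x_t^*|$ over either set exceeds $L$.

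For $t\in A^+$ and $t'\in A^-$, slightly raising $x_t^*$ and lowering $x^*_{t'}$ is feasible, because $s^*<s$ on $(i,j)$. So the right derivative of the relaxed cost at $x_t^*$ is at least the left derivative at $x^*_{t'}$. Choose $\lambda$ separating these two families of derivatives and subtract $\lambda x$ from every $f_t$. This changes the objective by a constant. Now, for $t\in A^+$, a convex $f_t$ is nondecreasing on $[x_t^*,C]$, and a concave $f_t$ is minimized at $-D$.

We claim that the actions in $A^+$ can be lowered by exactly $L$ in total, with no action increasing and no increase in cost. For concave $t\in A^+$ put $a_t=x_t+D\ge x_t-x_t^*$.

If these numbers sum to less than $L$, set all the concave actions to $-D$. Obtain the remainder by moving convex actions toward $x_t^*$.

Otherwise take an inclusion-minimal set $A$ of these concave periods with $r:=\sum_{t\in A}a_t-L\ge0$. By minimality, $r<a_t\le L$ for every $t\in A$. The concave function $\sum_{t\in A}f_t(y_t-D)$ attains its minimum over

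$$\Big\{y\in[0,L]^A:\ \sum_{t\in A}y_t=L+r\Big\}$$

at a vertex, and this polytope contains $(a_t)_{t\in A}$. A vertex has one coordinate $L$, one coordinate $r$ if $r>0$, and all others zero. Changing the coordinate $L$ to zero does not increase the cost, and afterwards $y_t\le r<a_t$ throughout $A$. This proves the claim.

Symmetrically, the actions in $A^-$ can be raised by exactly $L$ in total. Together the two changes lower each level in $(i,j)$ by an amount in $[0,L]$, lower $s_m$ by $L$, and preserve all other levels. Since $\delta\ge L$ on $(i,j)$, the new levels lie between $s^*$ and $s$. The new schedule is therefore feasible, optimal and closer to $s^*$, a contradiction. □

Let $B=\{\underline S,\overline S,S_{\rm init},S_{\rm final}\}$. For $0<t<T$, round the endpoints of $[s_t^*-2L,s_t^*+2L]$ outward to $\underline S+L\mathbb Z$ and intersect with $[\underline S,\overline S]$. Call the result the *window* $W_t$. Put $W_0=\{S_{\rm init}\}$ and $W_T=\{S_{\rm final}\}$. Every window has length at most $6L$ and endpoints in $B+L\mathbb Z$.

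**Definition 1.** *A path is a sequence of levels $s_t\in W_t$ at consecutive times, with actions in $[-D,C]$. Time $t$ is tight if $s_t$ is an endpoint of $W_t$.*

By Theorem 1, it suffices to find a cheapest path from time $0$ to time $T$. Each of the actions $-D,0,C$ changes the level by $0$ or $-D$ modulo $L$. Accordingly, put

$$\Gamma_k=B+\{-k,\dots,k\}D+L\mathbb Z .$$

For $1\le k\le3T$, an interval of length $O(L)$ contains $O(\min\{k,N\})$ points of $\Gamma_k$.

Give each period $t$ two *pieces* $e$, with period $t(e)=t$ and slopes $\lambda_e=P^d_t$ and $\lambda_e=P_t^c$. In a convex period their ranges $I_e$ are $[-D,0]$ and $[0,C]$, respectively. In a concave period both ranges are $[-D,C]$. In either case,

$$f_t(x)=\min\{\lambda_ex:\ t(e)=t,\ x\in I_e\}.\tag{3}$$

Fix a total order $\prec$ of the pieces by nondecreasing slope, in which the discharging piece of a convex period precedes its charging piece.

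In a convex period we also describe the action by *fills* $y_e\in[0,|I_e|]$ of the two pieces. We have

$$f_t(-D+y_e+y_{e'})\le f_t(-D)+\lambda_ey_e+\lambda_{e'}y_{e'},\tag{4}$$

with equality when the pieces are filled in the order $\prec$.

**Definition 2.** *An action in a period $t\ne t(e)$ is $e$-rigid in the following cases:*

- *$t$ is concave and the action is $-D$ or $C$;*
- *$t$ is convex and the action is $-D$, $0$ or $C$ according as zero, one or two of its pieces precede $e$.*

*A path containing period $t=t(e)$ has pivot $e$ if $x_t\in I_e$, $f_t(x_t)=\lambda_ex_t$, and all its other actions are $e$-rigid.*

**Lemma 2.** *There is an optimal path $s^\circ$ in which every nonempty subpath without interior tight times has a pivot. If $i<j$ are tight, then $s^\circ_t\in\Gamma_{j-i}$ for $i\le t\le j$. In particular, all levels of $s^\circ$ lie in $\Gamma_T$.*

*Proof.* Take an optimal path. In each concave period keep only one piece, which attains (3), and write $x_t=-D+y_e$. Consider the linear program in the fills with constraints $s_t\in W_t$. Its cost is $\lambda_ex_t$ in concave periods and the right side of (4) in convex periods. This cost bounds the true cost from above term by term, and the two problems have the same optimal value. Hence each optimal solution of the linear program is an optimal path, with equality in every term.

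Among these solutions, minimize $\sum_e\operatorname{rank}(e)y_e$, where rank refers to $\prec$. Consider a subpath without interior tight times. It cannot contain pieces $e\prec e'$ with $y_e<|I_e|$ and $y_{e'}>0$. Indeed, moving a little fill from $e'$ to $e$ would be feasible, would not raise the cost, and would lower the second objective. So some piece has all earlier pieces full and all later pieces empty. This piece is a pivot.

Between consecutive tight times, compute the levels before the pivot forward from the first tight time, and the remaining levels backward from the second. Only the actions $-D,0,C$ occur, which proves the second statement. □

**Corollary 1.** *Formulation (1) can be solved in $O(T\log T+TN)\subseteq O(T^2)$ operations.*

*Proof.* Sort $\Gamma_T$ modulo $L$ once, and run dynamic programming on the sets $\Gamma_T\cap W_t$. By (3), a period requires two sliding-window minimum computations on $O(N)$ points. □

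### 2.1 Optimizing Over a Block of Periods

To improve on Corollary 1, we update the full set of levels only once every $n$ periods, where $n\le N$ is chosen later. Let $\phi_t$ be the cost of $s^\circ$ up to time $t$, and put $X_t=\Gamma_{T+t}\cap W_t$. Thus $|X_t|=O(N)$.

Fix a block of periods $(a,b]$ with $b-a\le n$. Suppose we have labels $V_a:X_a\to\mathbb R\cup\{\infty\}$ with $V_a(s^\circ_a)\le\phi_a$. Labels are infinite outside their stated domains, and an empty minimum is infinite.

A number is *valid for $(t,y)$* if it is infinite, or is at least $V_a(s)$ plus the cost of some path from a level $s$ at time $a$ to the level $y$ at time $t$. Our goal is to compute valid labels $V_b$ on $X_b$ with $V_b(s^\circ_b)\le\phi_b$.

The *cells* are the points of $\Gamma_n$ and the open intervals between consecutive points. Each window is a union of $O(n)$ cells, each of length at most $C$. An open cell $J$ has two properties.

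**(A)** For integers $m$ and $|k|\le n$, the interval $J+kD+mL$ avoids $B+L\mathbb Z$. Hence, if it meets a window, its closure lies in that window.

**(B)** If $|J|>D$, then $\bigcup_{|k|\le n}(J+kD+mL)$ is a single interval, and the same conclusion holds for it.

**Lemma 3.** *Let $a\le i\le j\le b$. In each period of $(i,j]$, allow either one prescribed action from $\{-D,0,C\}$ or the pair $\{-D,C\}$. Then the net change $\Delta=s_j-s_i$ of a path takes $O(1)$ values. For each value, the least cost is a step function of $s_i$ with $O(j-i+1)$ steps, and it is constant as $s_j$ ranges over a cell. These functions can be computed in $O(n\log N)$ operations.*

*Proof.* For each $t$, the residue of $s_t-s_i$ modulo $L$ is prescribed. The windows have length at most $6L$, so there are $O(1)$ net changes. As $s_i$ moves through $W_i$, a level with the prescribed residue meets an endpoint of $W_t$ only $O(1)$ times. The set of feasible action sequences changes only at these points, which bounds the number of steps. Constancy on cells follows from (A).

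To compute the functions, split $(i,j]$ in half, recurse, and combine the $O(1)$ pairs of shifted step functions by merging. □

A *query* asks, for a slope $\lambda$ and an interval $I$, for the value

$$R(\lambda,I)=\min\{V_a(s)-\lambda s:\ s\in X_a\cap I\}.$$

Build a balanced tree on $X_a$ whose nodes store the lower convex hulls of their finite points $(s,V_a(s))$. This takes $O(N\log N)$ operations. A query then takes $O(\log^2N)$ operations, by binary search in $O(\log N)$ hulls.

**Lemma 4.** *In $O(n^2\log^2N+N\log N)$ operations one can compute valid labels on $X_b$ whose value at $s_b^\circ$ is at most $\phi_b$, except possibly in the following case:*

**(E)** *The path $s^\circ$ has a pivot $e$ on the whole block, $s_b^\circ$ lies in an open cell $J$, and replacing the pivot action by an endpoint of $I_e$ moves the final level to a point $\zeta\in J$.*

*Proof.* We compute auxiliary labels $V'_t$ on $\Gamma_n\cap W_t$ in time order, starting from the restriction of $V_a$. For a piece $e$ of period $t$, let $A_e(z)$ be the smaller of $V'_{t-1}(z)$ and

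$$\min_s\big\{V_a(s)+\text{least cost of an $e$-rigid path from $(a,s)$ to $(t-1,z)$}\big\}.$$

For an interval $I$ put $Q_e(I)=\min_{z\in I}(A_e(z)-\lambda_ez)$.

To evaluate $Q_e$, apply Lemma 3 to $(a,t-1]$ and make one query with slope $\lambda_e$ for each step of each function. Add the corresponding path cost and $-\lambda_e\Delta$, and store the results in range-minimum trees. Store the numbers $V'_{t-1}(z)-\lambda_ez$ likewise. An interval covers at most two steps of a function partially. So after $O(n)$ initial queries, each value $Q_e(I)$ costs $O(\log^2N)$ operations. Set

$$V'_t(y)=\min_{e:\,t(e)=t}\{\lambda_ey+Q_e(y-I_e)\}.\tag{5}$$

Next apply Lemma 3 to the $e$-rigid paths on $(t,b]$. For each cell $J\subseteq W_b$ and net change $\Delta$, let $\gamma$ be the least cost of such a path ending in $J$. Form the affine function

$$y\mapsto\gamma+\lambda_e(y-\Delta)+Q_e\big(\{z:J\subseteq z+\Delta+I_e\}\big),\qquad y\in J.\tag{6}$$

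By (3), the values (5) and (6) are valid. Each cell receives $O(n)$ functions (6), and we evaluate their lower envelope on $X_b\cap J$. The total work is as stated.

It remains to examine the value at $s^\circ_b$. Let $J$ be the cell containing $s_b^\circ$.

*Case 1: no time in $[a,b)$ is tight.* Then $s^\circ$ has a pivot $e$ on the block. Put $t=t(e)$, $z=s^\circ_{t-1}$ and $\Delta=s_b^\circ-s_t^\circ$. We have $A_e(z)\le\phi_{t-1}$. If $J\subseteq z+\Delta+I_e$, then (6) is at most $\phi_b$ at $s_b^\circ$. Otherwise $J$ is open and contains an endpoint of $z+\Delta+I_e$, which is case (E).

*Case 2: the first and last tight times in $[a,b)$ are $i$ and $j$.* Let $e$ be a pivot on $(j,b]$, and define $t,z,\Delta$ as before. By Lemma 2 and rigidity, the levels from time $i$ to time $t-1$ lie in $\Gamma_n$.

If $i=a$, then $V'_a(s_a^\circ)\le\phi_a$. If $i>a$, let $t'$ be the period of a pivot on $(a,i]$. Then the levels from $t'$ to $i$ also lie in $\Gamma_n$, and (5) gives $V'_{t'}(s^\circ_{t'})\le\phi_{t'}$. Since (5) includes all one-period transitions within $\Gamma_n$, in both situations $A_e(z)\le V'_{t-1}(z)\le\phi_{t-1}$.

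Both endpoints of $z+\Delta+I_e$ arise from the tight level $s_j^\circ$ by at most $n$ actions from $\{-D,0,C\}$. They therefore lie in $\Gamma_n$, and so $J\subseteq z+\Delta+I_e$. Again (6) is at most $\phi_b$ at $s_b^\circ$. □

### 2.2 Optimizing Within a Cell

We now handle case (E). Trying every pivot at every point of $X_b$ would cost order $nN$. We avoid this by sorting the pivots into groups whose value functions cross at most once in a cell.

Fix an open cell $J\subseteq W_b$ with closure $\bar J$. A piece of a convex period of the block is *long* if $|I_e|\ge|J|$, and *short* otherwise. Short pieces occur only if $|J|>D$, and they are then the discharging pieces of the convex periods.

Let $e_1\prec\dots\prec e_k$ be the long pieces, with slopes $\mu_1\le\dots\le\mu_k$. They divide the other pieces of the block into *groups* $g=0,\dots,k$, where group $g$ lies between $e_g$ and $e_{g+1}$. Let $n_g$ be one plus the size of group $g$, so that $\sum_gn_g=O(n)$.

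A *$g$-path* is a path over the block in which concave periods use $-D$ or $C$, the convex pieces up to and including $e_g$ are full, and the other convex pieces are empty. For $g=0$ all convex pieces are empty.

Let $H_g(h)$ be the least cost $\sum\lambda_ey_e$ of placing total fill $h$ in the short pieces of group $g$, and $\infty$ if this is impossible. This function is convex, and its breakpoints are multiples of $D$. If the group has no short pieces, its domain is $\{0\}$.

Fix one of the $O(1)$ net changes $\Delta$ of $g$-paths ending in $J$, and let $\gamma$ be their least cost. For a piece $e$ of a concave period that lies in group $g$, let $\gamma_e^+$ and $\gamma_e^-$ be the least costs when $x_{t(e)}$ is fixed to $-D$ and to $C$, respectively, and is priced at $\lambda_ex_{t(e)}$. By (3), $\gamma_e^\pm\ge\gamma$. Define

$$
G(\delta)=\begin{cases}
\min\{\gamma+\mu_{g+1}\delta,\ \min_e(\gamma_e^++\lambda_e\delta)\},&\delta>0,\\
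\gamma,&\delta=0,\\
\min\{\gamma+\mu_g\delta,\ \min_e(\gamma_e^-+\lambda_e\delta)\},&\delta<0,
\end{cases}
$$

omitting terms with $\mu_0$ or $\mu_{k+1}$. Finally, put

$$w(z)=\min_{s\in X_a}\{V_a(s)+H_g(z-\Delta-s)\},\qquad U_g(y)=\min_\Delta\,\min_{z\in\bar J}\{w(z)+G(y-z)\}.\tag{7}$$

Both $w$ and $G$ depend on $g$ and $\Delta$.

**Lemma 5.** *For $y\in J$, the number $U_g(y)$ is valid for $(b,y)$. In case (E), $\min_gU_g(s_b^\circ)\le\phi_b$.*

*Proof.* Consider a finite term of (7), with $h=z-\Delta-s$ and $\delta=y-z$. Start at $s$ and use the actions of the $g$-path that defines the relevant term of $G$. Add the fill $h$ to the short pieces of group $g$. If $\delta\ne0$, also add $\delta$ to the piece named in that term. Since $|\delta|\le|J|$, all fills and actions stay within their ranges. By (3) and (4), the cost is at most $H_g(h)+G(\delta)$.

We check the windows. By (A), the actions of the $g$-path are feasible for every final level in $\bar J$. Each new level equals the corresponding level of the $g$-path ending at $z$ or at $y$, minus the part of $h$ placed in later periods. If $h=0$, we are done. Otherwise $|J|>D$ and the amount subtracted is at most $nD$, so (B) applies. This proves validity.

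Now assume (E). If $e$ is not long, let $g$ be its group. If $e=e_j$, let $g=j-1$ or $g=j$ according as the endpoint in (E) is the lower or the upper one. By (A), the modified sequence ending at $\zeta$ is a path. Empty its short pieces of group $g$ while keeping its final level. If there are any, each level stays in the same interval of (B). The result is therefore a $g$-path.

In $s^\circ$, the short pieces of group $g$ are filled in the order $\prec$, so their total fill $h$ costs exactly $H_g(h)$. Take $z=s_b^\circ$ if $e$ is short, and $z=\zeta$ otherwise. The construction in the first paragraph, applied to this $g$-path and $s=s_a^\circ$, reproduces $s^\circ$ with its exact cost. Hence $U_g(s_b^\circ)\le\phi_b$. □

We use the following theorem of [11]. If a real $r\times c$ matrix satisfies $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ for $i<i'$ and $j<j'$, then all its row minima can be found with $O(r+c)$ operations and entry evaluations. For sorted $y_i$ and $z_j$, this applies to $M_{ij}=\beta_j+\psi(y_i-z_j)$ when $\psi$ is convex. After reversing the columns, it also applies when $\psi$ is concave.

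**Lemma 6.** *The values $\min_gU_g(y)$, for all open cells $J\subseteq W_b$ and all $y\in X_b\cap J$, can be computed in $O(n^2\log^4N+N\log^2N)$ operations.*

*Proof.* The grouping depends only on whether $|J|>D$. So $O(n)$ applications of Lemma 3 give the numbers $\gamma$ and $\gamma_e^\pm$ for all cells. Now fix $J$.

*Step 1: one value of $U_g$ costs $O(n_g)$ queries.* One value of $w$ costs $O(n_g)$ queries, one for each linear segment of $H_g$. For a slope $\lambda$, let $h_\lambda$ be a breakpoint minimizing $H_g(h)-\lambda h$. For $[z_1,z_2]\subseteq\bar J$,

$$
\begin{aligned}
\min_{z_1\le z\le z_2}(w(z)-\lambda z)=\min\big\{&w(z_1)-\lambda z_1,\ \ w(z_2)-\lambda z_2,\\
&H_g(h_\lambda)-\lambda(\Delta+h_\lambda)+R(\lambda,[z_1,z_2]-\Delta-h_\lambda)\big\}.
\end{aligned}\tag{8}
$$

Indeed, for fixed $s$, convexity shows that the minimum is attained at $z=s+\Delta+h_\lambda$ if this point lies in $[z_1,z_2]$, and at $z_1$ or $z_2$ otherwise. The number $\Delta+h_\lambda$ is a sum of $b-a$ actions from $\{-D,0,C\}$. Hence the minimum in (8) is attained in $\{z_1,z_2\}\cup X_b$.

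To obtain $U_g(y)$, compute $w$ at $\inf J$, $y$ and $\sup J$. Then apply (8) once for each affine term of $G$, on $[\inf J,y]$ or on $[y,\sup J]$, and include the term $w(y)+\gamma$. Allowing $\delta=0$ in the affine terms is harmless because $\gamma_e^\pm\ge\gamma$.

*Step 2: finding the best group.* For $g<k$, the function $G(\delta)-\mu_{g+1}\delta$ is nonincreasing. It is a minimum of nonincreasing affine functions on each side of zero, it is at least $\gamma$ on the left, and it is at most $\gamma$ on the right. Similarly, $G(\delta)-\mu_g\delta$ is nondecreasing for $g>0$. By (7), for $1\le j\le k$,

$$U_g(y)-\mu_jy\quad\text{is nonincreasing if }g<j,\quad\text{and nondecreasing if }g\ge j.$$

Split a range of groups at its middle index $j$. The points where the minimum over the lower half is at most the minimum over the upper half form a final segment of $J$. This remains true with infinite values. Locate that segment by binary search in $X_b\cap J$, and recurse on both halves.

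Each of the $O(\log N)$ recursion levels costs $O(n\log N)$ queries. Over all cells, this is $O(n^2\log^4N)$ operations. We obtain a partition of $X_b\cap J$ into sets $Y_g$ of consecutive points such that $U_g$ attains the minimum on $Y_g$.

*Step 3: computing $w$ on $Y_g$.* Let $y_1$ and $y_2$ be the smallest and largest points of a nonempty $Y_g$. If the group has no short pieces, then $w(z)=V_a(z-\Delta)$ is a lookup.

Otherwise apply matrix searching to $V_a(s)+H_g(z-\Delta-s)$, omitting the levels $s$ with infinite labels. To make all entries finite, extend $H_g$ convexly beyond its domain with symbolically large slopes. Only $s\in[y_1-\Delta-n_gD,\ y_2-\Delta]$ matter. Those with $s\ge y_1-\Delta$ satisfy $s+\Delta\in Y_g$, so there are at most $|Y_g|$ of them.

We count the other columns. Since $|J|>D$, property (B) gives $nD<L$. Suppose a half-open interval $I$ of length $D$ contains $r$ points of $X_a$. Then its disjoint translates $I+iD$, $0\le i<n$, contain at least $nr$ points of $\Gamma_{3T}$ in an interval shorter than $L$. Thus $r=O(N/n)$. There are consequently $O(n_gN/n)$ other columns for group $g$, and $O(N)$ for the whole cell.

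A cell longer than $D$ has its left endpoint in $B+nD+L\mathbb Z$, so $W_b$ contains only $O(1)$ such cells. An entry costs $O(\log N)$ operations. Step 3 therefore takes $O((N+n^2)\log N)$ operations in total.

*Step 4: computing $U_g$ on $Y_g$.* First consider $z\le y_1$ and $z\ge y_2$ in (7). By (8), these ranges contribute $O(n_g)$ affine functions of $y$, found with $O(n_g)$ queries. Evaluate their lower envelope on $Y_g$.

For $y_1\le z\le y_2$, Step 1 applied to $[y_1,y]$ and $[y,y_2]$ shows that we may restrict $z$ to $Y_g$. Split $Y_g$ into a left and a right half. If $y$ and $z$ lie in opposite halves, the sign of $y-z$ is fixed. On either side of zero, $G$ is concave or identically infinite. So, after omitting infinite values of $w$, two matrix searches handle all such pairs. Recurse within each half. An entry costs $O(\log N)$ operations using the lower envelopes that define $G$, and the recursion costs $O(|Y_g|\log^2N)$.

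The sets $Y_g$ over all cells have total size $O(N)$. Summing the four steps proves the lemma. □

### 2.3 Optimizing Over the Whole Horizon

**Theorem 2.** *For arbitrary prices, an optimal solution of formulation (1) can be found deterministically in $O(T\log T+T\sqrt N\log^3N)$ operations. In particular, $O(T^{3/2}\log^3T)$ operations always suffice, and $O(T\log T)$ suffice when $C/D$ is a fixed rational number.*

*Proof.* Compute the windows by Lemma 1. Put $n=\lceil\sqrt N/\log_2N\rceil$ and $V_0(S_{\rm init})=0$, and process the $\lceil T/n\rceil$ blocks in order. In each block, let $V_b$ be the minimum of the values from Lemmas 4 and 6. By Lemmas 4 and 5, these labels are valid and $V_b(s_b^\circ)\le\phi_b$. By induction, $V_T(S_{\rm final})$ is the optimal cost.

A block takes $O(n^2\log^4N+N\log^2N)=O(N\log^2N)$ operations, including the construction and sorting of $X_b$. This gives the stated total.

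To recover a schedule, store with each computed value the level $s\in X_a$ from which it originates. Tracing back gives the levels of an optimal schedule at the block boundaries. Solve each block with these boundary levels by Corollary 1, at a total cost of $O(Tn)$. □

*Example 1.* A battery with equal grid-side power ratings and conversion efficiency $0.9$ in each direction has $C/D=81/100$. Then $N\le181$, and the bound is $O(T\log T)$ for every storage capacity and every price sequence.

## 3 A Barrier That Persists Under Realistic Pricing

Section 3 of [1] simplifies the problem under the pricing assumption $P^c_t/P^d_t>1$. We show that instances satisfying this assumption can already encode minimum-weight triangles. The symbols in this section are independent of the block notation above.

**Theorem 3.** *Let $n,\rho,\Lambda$ be positive integers. Let $E_1(v,\tau)$, $E_2(v,j)$ and $E_3(\tau,j)$ be integers of absolute value at most $\Lambda$, for $0\le v<n$, $1\le j\le n$ and $0\le\tau<\rho n$. In $O(\rho n^2)$ operations one can construct an instance of (1) whose optimal value determines, by a known affine map,*

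$$\min_{v,\tau,j}\ \{E_1(v,\tau)+E_2(v,j)+E_3(\tau,j)\}.\tag{9}$$

*The instance has $T=\Theta(\rho n^2)$, $N=\Theta(n^2)$, integer data of magnitude polynomial in $\rho n\Lambda$, and $P_t^c<P_t^d<0$ for all $t$.*

*Proof.* Put $D=3n$, $m=3n+1$, $L=mD+1$ and $C=L-D$. Then $\gcd(D,L)=1$. Let $\underline S=S_{\rm init}=0$ and $\overline S=S_{\rm final}=L-1$. By Lemma 2 it suffices to consider integer schedules.

We use integers $M_1=6\Lambda+1\ll M_2\ll M_3\ll M_4$. Each is chosen, in this order, to exceed $2L$ times a bound on the total absolute value of all cost terms involving only the input and the earlier constants. Polynomially large values suffice.

Define *source* and *target* levels by

$$\sigma(v,i)=(n+2v)D+i\quad(1\le i\le n),\qquad\theta(v)=(n+2v+1)D+n+1.$$

All of them lie in $[D,C]$. The first and last periods have $P^c=0$ and $P^d=1$. They always cost zero, and they allow us to reach any source and to finish from any target. Between them we place $\rho+2$ *cycles* of $L$ periods each. In these periods we measure cost as $f_t(x)-f_t(-D)$, which shifts the objective by a constant.

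*Rotations.* A *rotation of weight $\omega$* is a period with $P^d=M_4/D$ and $P^c=(\omega-M_4)/C$. The action $-D$ costs $0$, the action $C$ costs $\omega$, and every other integer action costs at least $M_4/C-|\omega|$. At each integer level exactly one of $-D$ and $C$ is feasible. Below we exhibit schedules that use only these two actions in rotations, so an optimal schedule does too. A rotation thus subtracts $D$ modulo $L$. It costs $\omega$ if the incoming level is less than $D$, and zero otherwise.

A cycle of $L$ rotations returns to its starting level $s$. It can impose any prescribed cost $F(s)$, up to a computable constant. To see this, let $\omega(u)$ be the weight of the rotation preceded in the cycle by $k$ others, where $kD\equiv u\pmod L$. The cycle costs $\sum_{u=s-D+1}^s\omega(u)$, with indices modulo $L$. It therefore suffices that

$$\omega(u)-\omega(u-D)=F(u)-F(u-1)\qquad\text{for all }u.$$

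Set $\omega(0)=0$ and solve along $u=D,2D,\dots$ in $O(L)$ operations. The last equation holds because the right sides sum to zero.

The first cycle imposes the cost $E_2(v,i)+M_1i^2$ at $\sigma(v,i)$, and $M_3$ at all other levels. The last cycle imposes zero at the targets, and $M_3$ at all other levels.

*Middle cycles.* Each of the $\rho$ middle cycles consists of $n$ *rounds* of $m$ periods, followed by rotations of weight zero. Number the rounds consecutively by $\tau=0,\dots,\rho n-1$. Period $j\le n$ of round $\tau$ is a *switch*, with prices

$$P^c=2M_1j,\qquad P^d=M_2+\frac{E_3(\tau,j)+M_1j^2-2M_1j(n+1)}{D}.$$

The other periods of the round are rotations. Period $n+2v+2$ has weight $E_1(v,\tau)-E_1(v,\tau+1)$, where $E_1(v,\rho n)=0$. The remaining weights are zero.

Define the *phase* as the level plus $D$ times the number of elapsed middle periods, modulo $L$. It equals the level at the start and at the end of the middle cycles. Rotations preserve it. A switch with action $x$ adds $y=x+D\ge0$ to the phase, and costs $M_2\min\{y,D\}$ plus terms of lower order.

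Suppose the phase $\varphi$ is a source or a target, and put $\bar\tau=\tau\bmod n$. Since $-mD\equiv1\pmod L$, the level after period $j$ of round $\tau$ is

$$\varphi+\bar\tau-jD\in[0,L)\qquad(0\le j\le n).\tag{10}$$

Moreover $\lfloor(\varphi+\bar\tau)/D\rfloor=\lfloor\varphi/D\rfloor$. So exactly one rotation of the round charges the battery, namely period $\lfloor\varphi/D\rfloor+1$. In that rotation a source phase pays zero, and the phase $\theta(v)$ pays $E_1(v,\tau)-E_1(v,\tau+1)$.

*Schedules with one active switch.* Let $v'\ge v$. Enter the middle cycles at $\sigma(v,i)$, and take $y=0$ in every switch except switch $j$ of round $\tau$. There take

$$y=\theta(v')-\sigma(v,i)=D+(n+1-i)+2D(v'-v).$$

By (10), this schedule is feasible. The rotation weights telescope, and up to the fixed constant its cost is

$$M_2D+E_1(v',\tau)+E_2(v,i)+E_3(\tau,j)+M_1(i-j)^2+4M_1jD(v'-v).\tag{11}$$

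*Optimal schedules have this form.* By the choice of $M_3$, an optimal integer schedule enters the middle cycles at a source $\sigma(v,i)$ and leaves at a target $\theta(v')$. The residue of $\theta(v')-\sigma(v,i)$ modulo $L$ exceeds $D$. This is clear if $v'\ge v$, and otherwise the difference lies in $(-2nD,0)$. Hence the switches satisfy $\sum y>D$.

It follows that $\sum\min\{y,D\}\ge D$, with equality only if exactly one $y$ is positive. The choice of $M_2$ forces equality. By (10), the positive $y$ equals $\theta(v')-\sigma(v,i)$, and so $v'\ge v$.

Since $M_1>6\Lambda$, the minimum of (11) has $i=j$ and $v'=v$. It therefore equals $M_2D$ plus (9).

Finally, every period has $P^c<P^d$ when $M_2$ and $M_4$ are large. Multiply all prices by $CD$ to make them integers, and subtract a common integer to make them negative. The subtraction changes the objective by a constant because $\sum_tx_t$ is fixed. We have $T=2+(\rho+2)L$ and $N=L$. □

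**Corollary 2.** *Consider instances of (1) with polynomially bounded integer data and $P^c_t<P^d_t<0$, and $K$-vertex graphs with polynomially bounded integer edge weights.*

*(a) An $O(T^\beta)$ algorithm for these instances, with $\beta\ge1$, gives an $O(K^{2\beta})$ algorithm for the minimum weight of a triangle.*

*(b) Fix $0<\kappa\le1$ and $0<\epsilon<1$. An $O((T\sqrt N)^{1-\epsilon})$ algorithm for those instances with $N=\Theta(T^\kappa)$ gives an $O(K^{3-\epsilon'})$ algorithm for the minimum weight of a triangle, for some $\epsilon'>0$.*

*Proof.* Take three copies of the weight matrix as $E_1,E_2,E_3$, with large entries for missing edges, the diagonal and any padding. For (a), apply Theorem 3 with $n=K$ and $\rho=1$.

For (b), put $n=\lceil K^{\kappa/(2-\kappa)}\rceil$ and $\rho=\lceil K/n\rceil$. Divide the ranges of $v$ and $j$ into $\rho$ parts of size $n$. This gives $\rho^2$ instances with $T=\Theta(Kn)$ and $N=\Theta(n^2)=\Theta(T^\kappa)$. Constructing and solving them takes $O(K^3/n+\rho^2(Kn^2)^{1-\epsilon})$ operations, which is $O(K^3/n+K^{3-\epsilon})$. □

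For polynomially bounded integer weights, detecting a negative triangle admits an $O(K^{3-\epsilon})$ algorithm for some $\epsilon>0$ if and only if all-pairs shortest paths does [13]. So a polynomial improvement of (2), in any regime $N=\Theta(T^\kappa)$, would also give a truly subcubic algorithm for all-pairs shortest paths. This is a reduction, not an unconditional lower bound.

## 4 Discussion and Conclusion

We have shown that the lossless battery charging problem can be solved exactly in $O(T^{3/2}\log^3T)$ operations for all prices. Two structural facts account for the gain. First, some optimal schedule stays within $2(C+D)$ of an optimal schedule of the relaxation, which leaves $O(T)$ levels per period. Second, the value functions of different groups of pivots cross at most once in a cell, so about $\sqrt T$ periods can be processed for nearly the cost of one. The reduction of Section 3 shows that improving the exponent is at least as hard as improving the cubic exponent for minimum-weight triangles.

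The results have the following limits.

- They concern batteries without self-discharge and with constant limits. The grids $\Gamma_k$ rely on both assumptions.
- The windows depend on the prices. The algorithm therefore does not reduce the size of the extended formulation in [1].
- The bounds are worst-case operation counts, and we have not tested the algorithms computationally. For moderate horizons, the simple method of Corollary 1 is the natural one to implement.

## Bibliography

[1] M. Bakhshi and J. Ostrowski. A polynomial algorithm for the lossless battery charging problem. *Optimization Online*, 2023.

[2] I. Bansal and O. Günlük. Warehouse problem with bounds, fixed costs and complementarity constraints. Preprint, 2023.

[3] I. Bansal and O. Günlük. Warehouse problem with multiple vendors and generalized complementarity constraints. *arXiv:2401.10738*, 2024.

[4] K. Papadopoulos. Monge matrix searching for lot sizing with piecewise-concave production costs. *arXiv:2610.03277*, 2026.

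[5] J. M. Morales. The polyhedral structure of energy storage operations: Convex hull and valid inequalities. *arXiv:2506.21470*.

[6] E.-M. Mehiri, N. Absi, and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. *arXiv:2610.03559*, 2026.

[7] T. Vidal, D. Gribel, and P. Jaillet. Separable convex optimization with nested lower and upper constraints. *INFORMS Journal on Optimization*, 1(1):71–90, 2019.

[8] R. Girard. Exact value functions and sensitivities for energy storage by fast Legendre transforms. *arXiv:2610.31213*, 2026.

[9] M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18(1):12–20, 1971.

[10] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862, 1990.

[11] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

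[12] A. Aggarwal and J. K. Park. Improved algorithms for economic lot size problems. *Operations Research*, 41(3):549–571, 1993.

[13] V. Vassilevska Williams and R. R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5), Article 27, 2018.
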